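# BacktrackCut: Stateless Private Heavy-Node Classification with a Matching Doubly Logarithmic Lower Bound for Small δ

Claude

*Autonomous unpublished manuscript*

## Abstract

Heavy-node classification asks which nodes of a public tree of height $h$ have counts above a threshold $\tau$. The recent BetweenCut algorithm solves it under $(\varepsilon,\delta)$-differential privacy with additive margin $O_{\varepsilon,\delta}(\log\log h)$. That algorithm is *stateless*: each query reads one node count and uses fresh noise, and the whole sequence of responses is private. We show that the best margin a stateless algorithm can guarantee with probability one is
$$\Theta\!\left(\frac{\log(1/\delta)}{\varepsilon}\,\log\Big(2+\frac{\log h}{\log(1/\delta)}\Big)\right).$$
The lower bound holds on every tree without unary nodes. It assumes $\varepsilon\le1$, a threshold at least as large as the bound, and $\delta\le\min\{\delta_0,\varepsilon^2,(\varepsilon/\ln\ln h)^2\}$ for an absolute constant $\delta_0$. The last term in the minimum is unnecessary if the queries treat all counts up to $\tau/2$ alike, as those of BetweenCut do at large thresholds. The lower bound does not extend to general private algorithms. The matching algorithm works on every tree and removes the $\log^2(1/\delta)$ term from the margin of BetweenCut.

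## 1 Introduction

Prefixes of strings, cells of a spatial partition and nodes of a decision tree all form hierarchies, and an analyst often wants the nodes that contain many records. We study this task under record-level $(\varepsilon,\delta)$-differential privacy (DP) on a public tree of height $h$. Every node must be labeled Heavy or Light, and mistakes are allowed only within an additive margin of a threshold $\tau$. Throughout, $\ell:=\ln(1/\delta)$.

Adding noise to every count gives a margin polynomial in $h$. Lumberjack [2] searches over the levels, so that a record affects only $O(\log h)$ comparisons. BetweenCut, due to Bao, Cormode, Xiao and Yu [1], adds a third outcome that ends the search on all paths through a near-threshold node. Its margin is
$$O\big(\varepsilon^{-1}\ell\,(\ell+\log\log h)\big).\tag{1}$$
Bao et al. leave open both the optimal dependence on $h$ and a tighter dependence on $\varepsilon$ and $\delta$.

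BetweenCut keeps no secret between queries. Its thresholds are public, each query draws fresh noise, and its privacy proof covers every response. The sparse vector technique [7], in contrast, must hide a noisy threshold. This leads us to ask: *how far can (1) be improved by changing the test, the search and the privacy accounting, if the algorithm remains stateless?*

For small $\delta$, the answer is
$$\Phi:=\frac{\ell}{\varepsilon}\,\ln\Big(2+\frac{\ln h}{\ell}\Big).$$

Our main result (Theorem 4.1) is that a stateless algorithm that never fails needs margin $\Omega(\Phi)$. It assumes a tree without unary nodes, $\varepsilon\le1$, $\tau\ge\Phi$ and $\delta\le\min\{\delta_0,\varepsilon^2\}$. It also assumes that either $\delta\le(\varepsilon/\ln\ln h)^2$ or the queries treat all counts up to $\tau/2$ alike. The number of queries, the noise distributions and the method of accounting are unrestricted. Individual queries need not even be private.

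Under these assumptions, BetweenCut has the optimal order of margin among stateless algorithms whenever $\ell=O(\log\log h)$. Both the doubly logarithmic growth and its multiplication by $\log(1/\delta)$ are necessary.

Our second result (Theorem 5.3) is a stateless algorithm, BacktrackCut, with margin $O(\Phi)$ on every tree, for $\varepsilon\le 1$ and $\delta<1/10$. When $h\le\mathrm{poly}(1/\delta)$, its margin is $O(\ell/\varepsilon)$, the same order as for thresholding a single count.

The lower bound uses databases whose counts form a staircase along one path. The steps lie at doubly exponentially growing distances from a hidden location, so about $\log\log h$ of them fit in the tree. Moving $\Theta(\ell/\varepsilon)$ records shifts every step at once. A stateless search gathers evidence additively over its queries. We show that at some moment it has gathered much evidence against the shifted staircase and almost none against the original, which privacy forbids.

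## 2 Problem Formulation

### 2.1 Heavy Node Classification

**Tree and input.** Let $\mathcal T$ be a finite public rooted tree whose longest root-to-leaf path has $h\ge3$ nodes. A node is *unary* if it has exactly one child. A database $D$ is a finite multiset of leaves, and $c_u(D)$ is the number of records in the subtree of $u$.

**Definition 2.1 (Classification guarantee [1]).** An algorithm has margin $E$ and failure probability $\beta$ at threshold $\tau$ if it outputs an ancestor-closed set $\widehat H$ and, on every $D$, with probability at least $1-\beta$,
$$\{u:c_u(D)\ge\tau+E\}\subseteq\widehat H\subseteq\{u:c_u(D)\ge\tau-E\}.$$

### 2.2 Differential Privacy and Stateless Algorithms

Two databases are neighbors if they differ by adding or removing one record. Laws $P_D$ are $(\varepsilon,\delta)$-DP if $P_D[F]\le e^\varepsilon P_{D'}[F]+\delta$ for all neighbors $D,D'$ and all events $F$. For databases at distance at most $k$, group privacy [17] gives
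$$P_D[F]\le e^{k\varepsilon}P_{D'}[F]+ke^{k\varepsilon}\delta.\tag{2}$$

A *channel* $\mathcal M$ assigns to each count $c\in\mathbb N$ a distribution $\mathcal M(c)$ on a countable set.

**Definition 2.2 (Stateless algorithm).** In round $i$, a stateless algorithm chooses a node $u_i$ and a channel $\mathcal M_i$ as a function of the earlier responses. It receives $\pi_i\sim\mathcal M_i(c_{u_i}(D))$, drawn with fresh randomness. It halts almost surely, and its output is a function of the transcript $\pi=(\pi_1,\pi_2,\dots)$.

The algorithm is *$(\varepsilon,\delta)$-private* if its transcript is $(\varepsilon,\delta)$-DP. It is *guarded* if each of its channels is constant on the counts in $[0,\tau/2]$.

A constant channel serves as a public coin, and a node may be queried repeatedly. The model excludes secret randomness shared between queries, and queries that read several counts jointly.

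BetweenCut is a private stateless algorithm, by the transcript privacy lemma of [1]. It is guarded whenever $\tau$ is at least twice its margin.

## 3 Prior Work on Heavy Node Classification

**Upper bounds.** Ghazi et al. [3] and Biswas et al. [4] use sparse-vector methods and obtain margins with a $\log h$ term. Lumberjack [2] reduces the height dependence to about $\sqrt{\log h}$. BetweenCut [1] obtains (1) through the target-charging technique of Cohen and Lyu [6]. More recently, Lebeda and Wu [5] gave a pure-DP algorithm with margin $\frac2\varepsilon\ln(|\mathcal T|/\beta)$, which is linear in $h$ on a complete binary tree.

**Lower bounds.** Locating the threshold crossing on one path is an interior point problem. For small $\delta$, Bun et al. [10] prove an $\Omega(\log^*h)$ bound for that problem. Cohen et al. [11] solve it with $O(\varepsilon^{-1}\log^*h\,\log^2(\log^*h/\delta))$ records at constant failure probability.

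The closest work to our lower bound is that of Cohen et al. [12]. They show that monitoring a threshold online for $N$ steps needs error $\Omega(\log N)$ when $\delta=O(1/\log N)$. Our staircase borrows their idea of inserting records at geometrically spaced times, with logarithmic distance in place of time. Passing to logarithmic distance is in the spirit of [10]. Their theorem does not apply here, because our algorithms may query the nodes in any order. Their bound also has no factor $\log(1/\delta)$.

**Restricted access to data.** Dwork, Naor and Vadhan [8] showed that stateless mechanisms can answer far fewer counting queries than stateful ones. Asi et al. [9] prove a lower bound for selection from Gaussian aggregates whose privacy is accounted by composition. In our model the algorithm chooses both its queries and its noise, and only the actual privacy of the transcript is constrained.

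## 4 Our Lower Bound

**Theorem 4.1 (Lower bound).** There are absolute constants $\delta_0,c,C_0>0$ such that the following holds. Let $\mathcal T$ have height $h$ and no unary nodes. Let $0<\varepsilon\le1$, $0<\delta\le\min\{\delta_0,\varepsilon^2\}$ and $\tau\ge\Phi$. Consider an $(\varepsilon,\delta)$-private stateless algorithm with margin $E$ and failure probability $\beta$. Assume that $\delta\le(\varepsilon/\ln\ln h)^2$ or that the algorithm is guarded.

1. If $\beta=0$, then $E\ge c\,\Phi$.
2. If $\beta\le1/3$ and $\ln h\ge C_0\ell$, then $E\ge c\,\Phi$.

This section gives the construction and the lemmas. The proofs are in Appendix A.

### 4.1 Building Blocks

**Parameters.** Set
$$r=\frac{\ell}{10},\quad \Delta=\Big\lfloor\frac r{4\varepsilon}\Big\rfloor,\quad \gamma=10^{-4},\quad C=10^8,\quad w=\lceil20\ell\rceil,\quad K=\Big\lfloor\log_C\frac{\log_2h}{4w}\Big\rfloor.$$
Theorem 4.1 rests on the following statement.

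**Proposition 4.2 (No separation).** Let $\mathcal T,\varepsilon,\delta$ be as in Theorem 4.1, and suppose $K\ge1$. Let $\mathcal A$ be an $(\varepsilon,\delta)$-private stateless algorithm. Assume that

- (A) $\delta\le(\varepsilon/\ln\ln h)^2$, or
- (B) every channel of $\mathcal A$ has the same law at counts $0$ and $\Delta$.

Then no integer $c_0\ge0$ has the following property: on every database, with probability at least $2/3$, $\mathcal A$ outputs a set containing all nodes of count at least $c_0+K\Delta$ and no node of count at most $c_0$.

For Lemmas 4.4–4.6 we fix a supposed counterexample $\mathcal A,c_0$.

**Spine and piles.** Number the nodes of a longest path $1,\dots,h$ from the root, and call this path the *spine*. For each $u<h$, fix a *side leaf* $z_u$ in the subtree of a child of $u$ other than $u+1$. A *pile at $u$* consists of $\Delta$ records at $z_u$.

Our databases have $c_0$ records at leaf $h$ and at most $K$ piles, at distinct positions. On these databases, a node off the spine either always has count zero or always has the count of one fixed side leaf. We may therefore assume that $\mathcal A$ queries only spine nodes and side leaves.

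There are finitely many such databases. Choose $N$ so that on each of them $\mathcal A$ halts within $N$ rounds with probability at least $0.99$. Truncate $\mathcal A$ after $N$ rounds and pad shorter runs with constant queries. This preserves privacy. Let $\hat x$ be the deepest spine node in the output, or $0$ if there is none or the run was cut short.

**Profiles and clocks.** A *profile* $R$ assigns a count $R(u)$ to every node. It need not come from a database. After extending $\mathcal A$ by constant queries on histories where it is undefined, we can run it on any profile. Let $P_R$ be the law of the resulting transcript. We identify each database with its profile.

For distributions $p,q$ and $0<\alpha\le1/2$, let $d_\alpha(p,q)=1-\sum p^{1-\alpha}q^\alpha\in[0,1]$. The *clock* of a profile $S$ against $R$ is
$$G^\alpha_{R,S}(t)=\sum_{i\le t}d_\alpha\big(\mathcal M_i(R(u_i)),\,\mathcal M_i(S(u_i))\big).$$
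This is the classical Hellinger process of order $\alpha$ [16]. Its $i$th term is known before response $i$ is drawn. For any nondecreasing sum with this property, the last time $t\le N$ at which it is at most a given bound is a stopping time.

**Lemma 4.3 (Slow and fast clocks).** Let $T\le N$ be a stopping time and $F$ an event determined at time $T$.

1. If $G^\alpha_{R,S}(T)\le\zeta<1$ on every transcript, then $P_R[F]\le8\zeta+2^{1/\alpha}P_S[F]$. For $\alpha=1/2$, we also have $P_R[F]\le\sqrt{2\zeta}+P_S[F]$.
2. If $G^\alpha_{R,S}(T)\ge10$ on $F$, then some $F'\subseteq F$, determined at time $T$, satisfies $P_R[F\setminus F']\le8e^{-10}$ and $P_S[F']\le8^{-1/\alpha}$.

**Queries to side leaves.** An algorithm could look for the piles directly. The next lemma shows that this achieves little when their positions are random.

**Lemma 4.4 (Hidden piles).** Let $R$ be a profile that is zero on all side leaves. Let $A_1,\dots,A_K$ be disjoint sets of side leaves, each of size at least $K\delta^{-2}$. Form $\omega$ by choosing one leaf uniformly and independently from each set. Let $R^\omega$ be $R$ with the counts of these leaves set to $\Delta$ and all other counts unchanged. Let $D^\omega$ be the database with piles at these leaves.

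For every stopping time $T\le N$ there are events $X_\omega$, determined at time $T$, such that $2^rP_{D^\omega}[X_\omega]\le2\delta^{1/4}$ and
$$P_R[F]\le2\,\mathbb E_\omega P_{R^\omega}[F\cup X_\omega]+\delta$$
for every event $F$ determined at time $T$.

### 4.2 The Two Staircases

**Reference profile.** Put $w_k=wC^{K-k}$ for $0\le k\le K$, and $h_0=2^{3w_0+1}$. Since $4w_0\le\log_2h$, we have $4h_0\le h$. We use a *location* $x\in\{h_0+1,\dots,2h_0\}$ and an *offset* $y\in\{w_0+1,\dots,2w_0\}$.

The profile $R_x$ equals $c_0+K\Delta$ on spine nodes $u\le x$, equals $c_0$ on spine nodes $u>x$, and is zero on side leaves. A spine node $u>x$ has *sign* $+$ and *distance* $u-x$. A spine node $u\le x$ has sign $-$ and distance $x+1-u$.

**Staircases.** Fix a sign and radii $\rho_k\in[2^{y+w_k},2^{y+w_k+1})$ for $0\le k\le K$. Define two databases:
$$S:\ \text{piles at }x\pm\rho_1,\dots,x\pm\rho_K,\qquad S':\ \text{piles at }x\pm\rho_0,\dots,x\pm\rho_{K-1}.\tag{3}$$
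They differ by moving one pile. Both agree with $R_x$ on spine nodes of the other sign. At a node of the chosen sign and distance $d$, each differs from $R_x$ by $\pm\Delta$ times the number of its radii that are at least $d$.

**Bounding the two clocks.** Fix $x$ and a transcript. Suppose query $i$ is at a spine node with sign $\pm$ and reference count $c=R_x(u_i)$. Let $j_i=\lceil\log_2(\text{distance of }u_i)\rceil$, and define
$$a_i(k)=d_{1/r}\big(\mathcal M_i(c),\mathcal M_i(c\pm k\Delta)\big),\qquad \bar a_i(k)=\max_{0\le k'\le k}a_i(k'),\qquad e_i(k)=\bar a_i(k)-\bar a_i(k-1).$$
Then $0\le e_i(k)\le a_i(k)$ and $\sum_{k=1}^Ke_i(k)=\bar a_i(K)\le1$. Summing over spine queries $i\le t$ and over $1\le k\le K$, let
$$\begin{aligned}
U_y(t)&=\sum e_i(k)\,\mathbf 1\{j_i\le y+w_k+1\},\\
V_y(t)&=\sum e_i(k)\,\mathbf 1\{j_i\le y+w_{k-1}\},\\
W_y(t)&=\sum e_i(k)\,\mathbf 1\{j_i\le y\}.
\end{aligned}$$
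We will see that $U_y$ bounds the clock of $S$ from above. Likewise, the part of $V_y-U_y$ with the chosen sign bounds the clock of $S'$ from below. The term $W_y$ comes from the *core*, the spine nodes of distance at most $2^y$.

Let $\sigma_y$ be the first time at which $V_y\ge21$, or $N$ if there is none. These definitions make sense for every integer $y$. We always have $V_y(\sigma_y)\le22$, and $\sigma_y$ is nonincreasing in $y$.

The next two lemmas show that $U_y$ is often still tiny when $V_y$ becomes large.

**Lemma 4.5 (Outside the core).** For every $x$ and every transcript,
$$\frac1{w_0}\sum_{y=w_0+1}^{2w_0}\big(U_y(\sigma_y)-W_y(\sigma_y)\big)\le\frac{88}{C-1}.$$

**Lemma 4.6 (Inside the core).** Fix an offset $y$. Draw the location $x$ uniformly and the transcript from $P_{R_x}$. With probability at least $1/4$, both $V_y(\sigma_y)\ge21$ and $W_y(\sigma_y)\le\gamma/2$.

Lemma 4.3 then turns the gap between the clocks into a violation of group privacy for $S$ and $S'$.

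## 5 Our Algorithm

The proofs for this section are in Appendix B.

### 5.1 Building Blocks

**Parameters.** Fix $0<\varepsilon\le1$ and $0<\delta<1/10$. Set
$$m=\lceil5\ln(2/\delta)\rceil,\quad L=\lceil\log_2(h+1)\rceil,\quad Q=24(L+m),\quad p_0=\frac m{3Q},\quad \mu=\frac\varepsilon9,\quad\lambda=\frac\mu m,$$
$$t_0=\frac{\ln(1/p_0)}\lambda,\qquad t_1=t_0+\frac1\lambda-\frac1\mu,\qquad E_0=t_0+\frac2\lambda.$$

**Count query.** Define the continuous decreasing function
$$g_0(t)=\begin{cases}e^{-\lambda t},&0\le t\le t_0,\\ p_0\,(1-\lambda(t-t_0)),&t_0\le t\le t_1,\\ (p_0/m)\,e^{-\mu(t-t_1)},&t\ge t_1.\end{cases}$$
Let $\kappa=g_0(E_0)=(p_0/m)e^{-m-1}$ and $g=\max\{g_0-\kappa,0\}$.

The channel $\mathrm{Test}(c)$ returns $\mathsf B$ with probability $1-e^{-g(|c-\tau|)}$. Otherwise it returns $\mathsf H$ with probability $\theta(c)=1/(1+e^{-\lambda\bar c})$ and $\mathsf L$ with probability $1-\theta(c)$. Here $\bar c$ is $c-\tau$ clipped to $[-t_0,t_0]$.

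This differs from the test in [1] in two ways. First, the tail of the $\mathsf B$ probability decays at the fast rate $\mu$, which we can afford because $\mathsf B$ occurs at most once on a path. Second, $\mathsf H$ and $\mathsf L$ may be wrong even far from $\tau$, so the search has to recover from errors. As in [1, 6], we charge the privacy loss of a query to its chance of ending the search.

**Label propagation.** Following [1, 2], MarkUp$(v)$ labels $v$ and its ancestors Heavy, and MarkDown$(v)$ labels the subtree of $v$ Light. We also keep the cut that [1] makes after a $\mathsf B$ answer.

### 5.2 The BacktrackCut Algorithm

Add a virtual parent $v_0$ above the root and label it Heavy. All other nodes start unlabeled. Run Walk$(v_0,0)$ and output the Heavy nodes of $\mathcal T$. Write $j^+=\max\{j,0\}$.

```
Walk(v, s):
    j ← s
    while j ≤ s and the subtree of v has an unlabeled node:
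        if j = −m:  Settle(v); return
        a ← H if v is labeled Heavy, and Test(c_v) otherwise
        if a = B:  MarkUp(parent(v)); MarkDown(v)
        if a = L:  j ← j + 1
        if a = H:
            for each descendant u exactly 2^(j⁺) levels below v, in public order:
                Walk(u, j⁺ + 1)
            j ← j − 1

Settle(v):
    if v is unlabeled and c_v ≤ τ − E₀:  MarkDown(v)
    else:
        MarkUp(v)
        label each unlabeled u below v Heavy if c_u ≥ τ + E₀, and Light otherwise
```

The search combines doubling steps [14] with backtracking as in noisy binary search [13]. Activity off a path never changes the variable $j$ of a call on that path. This keeps the many errors made on other branches from adding to the privacy cost of a record.

The comparisons in Settle are noiseless queries, and they make the margin hold with probability one. We show that they are very unlikely to occur at a count where one record matters.

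**Lemma 5.1 (Consistency, termination and margin).** BacktrackCut halts almost surely with all nodes labeled. The Heavy set is ancestor-closed. Heavy nodes have count greater than $\tau-E_0$, and Light nodes have count less than $\tau+E_0$.

Given $D$, call $v$ *high* if $v=v_0$ or $c_v(D)\ge\tau$, and *low* otherwise. A *lie* is a Test answer $\mathsf L$ at a high node or $\mathsf H$ at a low node.

**Lemma 5.2 (Few queries affect a record).** Let $\tau\ge2E_0+1$, and fix $D$ and a leaf $z$. There is a path $P$ from $v_0$ to a leaf that contains every ancestor of $z$ (including $z$) of count at least $\tau-E_0-1$, and that has the following properties in every execution on $D$. As long as fewer than $m$ lies have occurred on $P$:

1. at most $Q$ calls to Test are started on $P$;
2. no noiseless comparison at a node of $P$ would change if that node's count changed by one.

### 5.3 Privacy and Utility

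**Theorem 5.3 (Upper bound).** Let $\mathcal T$ be any tree of height $h$, and let $0<\varepsilon\le1$ and $0<\delta<1/10$. For $\tau\ge2E_0+1$, BacktrackCut is a guarded, $(\varepsilon,\delta)$-private stateless algorithm with failure probability zero and margin
$$E_0=\frac{9m}{\varepsilon}\Big(2+\ln\big(72(1+L/m)\big)\Big)=O(\Phi).$$
For smaller $\tau\ge0$, running it at threshold $2E_0+1$ gives margin $3E_0+1$.

### 5.4 Discussion and Comparison to Prior Work

| Result, with $\beta=0$ | Margin |
|---|---|
| Lumberjack [2], as stated in [1] | $O\big(\varepsilon^{-1}\sqrt{\ell\log h\,(\ell+\log\log h)}\big)$ |
| BetweenCut [1] | $O\big(\varepsilon^{-1}\min\{\ell,\log h\}(\ell+\log\log h)\big)$ |
| BacktrackCut | $O\big(\varepsilon^{-1}\ell\log(2+\log h/\ell)\big)$ |
| Any stateless algorithm, under the assumptions of Theorem 4.1 | $\Omega\big(\varepsilon^{-1}\ell\log(2+\log h/\ell)\big)$ |

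**Moderate heights.** For $h\le\mathrm{poly}(1/\delta)$, BacktrackCut improves the earlier bounds in the table by a factor $\Omega(\sqrt{\log h})$. If also $\delta\le\min\{\delta_0,\varepsilon^2\}$ and $\tau\ge\Phi$, it is optimal up to constants among all DP algorithms with $\beta=0$. This is because the $\Omega(\ell/\varepsilon)$ argument in Appendix A.3 does not use statelessness.

**Why the model matters.** Suppose the tree consists of a spine and its side leaves, and allow a constant failure probability. A general algorithm can threshold each leaf with truncated Laplace noise. It can then run the interior point algorithm of [11] on the spine positions of the records whose ranks from the bottom are near $\tau$. For constant $\varepsilon$ and $\delta=(\varepsilon/\ln\ln h)^2$, the resulting margin is $o(\Phi)$. So Theorem 4.1(2) separates stateless algorithms from general ones.

**On the condition on $\delta$.** Without guards, part 2 needs some restriction of this kind. On the same tree, threshold the leaves as above and also release a $\mathrm{Binomial}(c_z,\delta/2)$ sample at each leaf $z$, following the subsampling idea in [12, Observation 8]. This is stateless. The induced estimates are monotone along the spine, so only the two nodes bordering the margin need to be correct. For fixed $\varepsilon,\delta$ and $\tau=\Phi$, Chebyshev's inequality gives margin $O_{\varepsilon,\delta}(\sqrt\tau)=o(\Phi)$.

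**Numerical tree counting.** Bao et al. also derive stateless estimates with $|\tilde c_u-c_u|\le\max\{\xi c_u,B\}$ for all $u$ simultaneously, where $0<\xi<1$. Under the assumptions of Proposition 4.2 with (A), any private stateless algorithm that achieves this with probability $2/3$ needs
$$B\ge(1-\xi)K\Delta/2=\Omega((1-\xi)\Phi).$$
Otherwise the set $\{u:\tilde c_u>B\}$ would contradict the proposition with $c_0=0$. We make no claim about the weaker per-node mean-square criterion of [3].

## 6 Conclusion

Under the assumptions of Theorem 4.1, the best margin that a stateless algorithm can guarantee with probability one is $\Theta(\Phi)$. The $\log^2(1/\delta)$ term of BetweenCut can be removed. Its $\log(1/\delta)\log\log h$ term is necessary once $\log h\ge\log^2(1/\delta)$. Further progress in this regime requires hidden responses, shared secret randomness, or queries that read several counts. Our constants are large, and we have not optimized the running time. The optimal margin for stateless queries to arbitrary sets of leaves remains open.

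**AI use statement.** An AI model wrote this manuscript, including its proofs.

## Appendix A. Proofs for the Lower Bound

We write $o(1)$ for a quantity that tends to zero with $\delta$, uniformly in all other parameters. The constant $\delta_0$ is chosen to make these terms small and to ensure $r\ge8$, so that $\Delta\ge2$.

Since $2\Delta\varepsilon\le r/2$, inequality (2) shows that databases at distance at most $2\Delta$ satisfy
$$P_D[F]\le2^rP_{D'}[F]+\delta',\qquad\delta':=4^r\delta/\varepsilon.\tag{4}$$
We have $8^r\le\delta^{-1/4}$. When $K\ge1$, we also have $e^K\le C^K\le\ln h$. Hence
$$2^r\delta'\le\delta^{1/4},\qquad\text{and under (A),}\quad K2^r\delta'\le\delta^{1/4}.\tag{5}$$

### A.1 Proofs for the Building Blocks

**Proof of Lemma 4.3.** Work under $P_R$. Let $\Lambda_t$ be the likelihood ratio of $P_S$ to $P_R$ on the first $t$ responses, and let $Z_t=\Lambda_t^\alpha$. If $d_t$ is the $t$th term of the clock, then
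$$\mathbb E[Z_t\mid\pi_1,\dots,\pi_{t-1}]=(1-d_t)Z_{t-1}.$$

*Part 1.* The process $Z_t/\prod_{i\le t}(1-d_i)$, stopped at $T$, is a martingale. The product is at least $1-\zeta$, so $\mathbb EZ_T\ge1-\zeta$. By Jensen's inequality, $\mathbb EZ_T^2\le(\mathbb E\Lambda_T)^{2\alpha}\le1$. Thus $\mathbb E(Z_T-1)^2\le2\zeta$ and $P_R[Z_T<1/2]\le8\zeta$. Outside that event $\Lambda_T\ge2^{-1/\alpha}$, which gives the first claim.

For $\alpha=1/2$, $\mathbb EZ_T$ is the Bhattacharyya coefficient of the two stopped laws. Their total variation distance is therefore at most $\sqrt{1-(1-\zeta)^2}\le\sqrt{2\zeta}$.

*Part 2.* The process $Z_te^{G^\alpha_{R,S}(t)}$ is a supermartingale. Markov's inequality gives $P_R[F\cap\{Z_T>1/8\}]\le8e^{-10}$. Let $F'$ consist of the stopped transcripts in $F$ that have positive $P_R$-probability and satisfy $Z_T\le1/8$. On $F'$ we have $\Lambda_T\le8^{-1/\alpha}$. ∎

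**Proof of Lemma 4.4.** All transcripts in this proof are stopped at $T$. For a side leaf $z$, let
$$f_z^c=\prod_{i\le T:\,u_i=z}\mathcal M_i(c)(\pi_i).$$
Call $z$ *exposed* if $f_z^\Delta>f_z^0/\delta$. Let $X_\omega$ be the event that some leaf of $\omega$ is exposed.

*Exposure is rare.* Under (B), no leaf is ever exposed. Under (A), fix $z\in\omega$ and let $D^-$ be $D^\omega$ without its pile at $z$. Let $D^*$ be the profile that equals $D^-$ except for count $\Delta$ at $z$. Every transcript that exposes $z$ satisfies $P_{D^-}(\pi)\le\delta P_{D^*}(\pi)$. Hence $P_{D^-}[z\text{ exposed}]\le\delta$. By (4),
$$P_{D^\omega}[z\text{ exposed}]\le2^r\delta+\delta'\le2\delta'.$$
A union bound and (5) give the first claim.

*A second moment.* Under $P_R$, let $\varrho_z=f_z^\Delta/f_z^0$ if $z$ is not exposed, and $\varrho_z=0$ otherwise. For every set $J$ of side leaves, $\mathbb E_R\prod_{z\in J}\varrho_z\le1$, because the product is at most a likelihood ratio. Put $Y=\mathbb E_\omega\prod_{z\in\omega}\varrho_z$. Since $\varrho_z\le1/\delta$, an independent copy $\omega'$ of $\omega$ gives
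$$\mathbb E_RY^2\le\mathbb E_{\omega,\omega'}\,\delta^{-|\omega\cap\omega'|}\le(1+\delta/K)^K\le e^\delta.$$

Let $q=\mathbb E_\omega P_{R^\omega}[F\cup X_\omega]$. A transcript outside $X_\omega$ with positive $P_{R^\omega}$-probability also has positive $P_R$-probability. Therefore
$$1-q=\mathbb E_R[Y\mathbf 1_{F^c}]\le\sqrt{e^\delta(1-P_R[F])}.$$
It follows that $P_R[F]\le1-e^{-\delta}(1-q)^2\le2q+\delta$. ∎

### A.2 Proofs for the Staircases

**Proof of Lemma 4.5.** Fix $i$ and $k$. The term $e_i(k)$ appears in $U_y(\sigma_y)-W_y(\sigma_y)$ exactly when
$$i\le\sigma_y\quad\text{and}\quad j_i-w_k-1\le y<j_i.$$
At most $w_k+1\le2w_k$ offsets satisfy this.

Suppose some offset $y$ does, and consider the integers $y'$ with
$$j_i-w_{k-1}\le y'\le j_i-w_k-1.$$
There are $(C-1)w_k$ of them. Each satisfies $1\le y'\le y$, where the first inequality uses $j_i>y>w_0$. Hence $\sigma_{y'}\ge\sigma_y\ge i$, and $e_i(k)$ appears in $V_{y'}(\sigma_{y'})$. Comparing coefficients,
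$$\sum_{y=w_0+1}^{2w_0}\big(U_y(\sigma_y)-W_y(\sigma_y)\big)\le\frac2{C-1}\sum_{y'=1}^{2w_0}V_{y'}(\sigma_{y'})\le\frac{88\,w_0}{C-1}.\qquad∎$$

**Proof of Lemma 4.6.**

*Step 1: A weight that does not depend on $x$.* For a spine query $i$, let
$$\eta_i=\max_{0\le k,k'\le K}d_{1/2}\big(\mathcal M_i(c_0+k\Delta),\,\mathcal M_i(c_0+k'\Delta)\big).$$
The function $\alpha\mapsto1-\sum_{p,q>0}p^{1-\alpha}q^\alpha$ is concave and nonnegative on $[0,1]$. So $2\alpha d_{1/2}\le d_\alpha\le2d_{1/2}$ for $\alpha\le1/2$. Since $\sqrt{d_{1/2}}$ is a metric, we obtain
$$\frac{\eta_i}{2r}\le\bar a_i(K)\le2\eta_i.\tag{6}$$

Partition the possible locations into intervals of length $2^{y+w}$, and let $I$ be the interval containing $x$. Put $b=44r$. Let $\nu$ be the last time $t\le N$ with $\sum_{i\le t:\,u_i\in I}\eta_i\le b$.

Queries in $I$ have $j_i\le y+w$. By (6), $V_y(t)\ge\frac1{2r}\sum_{i\le t:\,u_i\in I}\eta_i$. Consequently,
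$$\sigma_y\le\nu,\qquad\text{and}\qquad\nu<N\ \Longrightarrow\ V_y(\sigma_y)\ge21.\tag{7}$$
Let $\Gamma(t)=\sum_{i\le t:\,j_i\le y}\eta_i$. By (6), $W_y\le2\Gamma$.

*Step 2: The core is not found by time $\nu$.* Define
$$\mathcal B=\{\Gamma(\nu)>\gamma/4\}\ \cup\ \{\nu=N\text{ and }|\hat x-x|\le2^y\}.$$
Condition on $I$. Let $\bar P$ answer each query in $I$ from $(p+q)/2$, where $p=\mathcal M_i(c_0)$ and $q=\mathcal M_i(c_0+K\Delta)$. It answers all other queries as $R_x$ does. This law is the same for every $x\in I$.

Suppose first that the transcript is drawn from $\bar P$, independently of $x$. Then:

- The core leaves $I$ with probability at most $2\cdot2^{-w}$.
- Each fixed node lies in the core with probability at most $2\cdot2^{-w}$. So the queries in $I$ contribute at most $2b\,2^{-w}$ to $\Gamma(\nu)$ in expectation.
- The event $|\hat x-x|\le2^y$ has probability at most $3\cdot2^{-w}$.

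Thus $\mathcal B$ has probability at most $(5+8b/\gamma)2^{-w}$ in this experiment.

To return to $P_{R_x}$, observe that
$$\sum\frac{2p^2}{p+q}=1+\sum\frac{(p-q)^2}{2(p+q)}\le1+2d_{1/2}(p,q)\le e^{2\eta_i},$$
and likewise with $p$ and $q$ exchanged. So the likelihood ratio of $P_{R_x}$ to $\bar P$ at time $\nu$ has second moment at most $e^{2b}$ under $\bar P$. By Cauchy–Schwarz, the true probability of $\mathcal B$ is at most
$$e^b\sqrt{(5+8b/\gamma)\,2^{-w}}=o(1),$$
because $b=4.4\ell$ and $2^{-w/2}\le e^{-6.9\ell}$.

*Step 3: Accuracy forces the search to find the core.* Fix $x$ and define
$$\mathcal G=\{\Gamma(N)\le\gamma/4\text{ and }|\hat x-x|>2^y\}.$$
Let $T$ be the last time at which $\Gamma\le\gamma/4$. Then $\mathcal G$ is determined at time $T$.

Since $y>20\ell C^K$, the leaves $z_{x+1},\dots,z_{x+2^y}$ contain $K$ disjoint sets of size at least $K\delta^{-2}$. Apply Lemma 4.4 with these sets and $R=R_x$. A correct output on $D^\omega$ has $x<\hat x\le x+2^y$, so $P_{D^\omega}[\mathcal G]\le1/3+0.01$.

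The profiles $R_x^\omega$ and $D^\omega$ differ only on the core, so their clock of order $1/2$ is at most $\Gamma$. Lemmas 4.3(1) and 4.4 give
$$P_{R_x}[\mathcal G]\le2\big(1/3+0.01+\sqrt{\gamma/2}\big)+o(1)\le0.71+o(1).$$

With probability at least $1/4$, neither $\mathcal B$ nor $\mathcal G$ occurs. In that case $\Gamma(\nu)\le\gamma/4$ and $\nu<N$. The claim follows from (7) and $W_y\le2\Gamma$. ∎

### A.3 Proofs of the Main Statements

**Proof of Proposition 4.2.**

*Choosing the location, offset and sign.* Draw $x$ and $y$ uniformly and independently, and draw the transcript from $P_{R_x}$. By Lemma 4.5 and Markov's inequality, $U_y(\sigma_y)-W_y(\sigma_y)>\gamma/2$ has probability less than $0.02$. Together with Lemma 4.6, this lets us fix $x$ and $y$ such that
$$P_{R_x}\big[U_y(\sigma_y)\le\gamma\text{ and }V_y(\sigma_y)\ge21\big]\ge0.23.$$

Let $T$ be the last time at which $U_y\le\gamma$. On the displayed event, $T\ge\sigma_y$ and so $V_y(T)-U_y(T)\ge20$. For each sign, consider the event that the queries of that sign contribute at least $10$ to this difference. Fix a sign for which this event, called $F$, satisfies
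$$P_{R_x}[F]\ge0.11.\tag{8}$$

Set $\rho_0=2^{y+w_0}$. For $1\le k\le K$, draw $\rho_k$ independently and uniformly from the integers in $[2^{y+w_k},2^{y+w_k+1})$. Form $S$ and $S'$ as in (3). All pile positions lie in $[1,3h_0]$. Let $\omega$ be the set of pile leaves of $S$, so that $S=D^\omega$. The ranges of the radii are disjoint and have size at least $2^y\ge K\delta^{-2}$, so Lemma 4.4 applies. Neither $T$ nor $F$ depends on $\omega$.

*The clock of $S$ is slow.* The profile $R_x^\omega$ agrees with $S$ on the side leaves and on spine nodes of the other sign. Consider a query $i$ of the chosen sign at distance $d$. Let $k^*$ be the number of radii among $\rho_1,\dots,\rho_K$ that are at least $d$. The query contributes
$$a_i(k^*)\le\sum_{k\le k^*}e_i(k).$$
For $k\le k^*$ we have $d\le\rho_k$, and hence $j_i\le y+w_k+1$. Therefore, on every transcript,
$$G^{1/r}_{R_x^\omega,S}(T)\le U_y(T)\le\gamma.$$

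*The clock of $S'$ is fast.* Query $i$ contributes $e_i(k)$ to $V_y-U_y$ when $y+w_k+1<j_i\le y+w_{k-1}$. At most one $k$ satisfies this, and for that $k$ we have $\rho_k<d\le\rho_{k-1}$. If the query has the chosen sign, then $S'$ differs from $R_x$ at its node by exactly $\pm k\Delta$. The query thus adds $a_i(k)\ge e_i(k)$ to the clock of $S'$. All other terms of that clock are nonnegative. Therefore
$$G^{1/r}_{R_x^\omega,S'}(T)\ge10\quad\text{on }F.$$

*The contradiction.* For each $\omega$, take $F'\subseteq F$ from Lemma 4.3(2), applied to $R_x^\omega$ and $S'$. By (4), $P_S[F']\le2^r8^{-r}+\delta'$. Lemma 4.3(1) and (5) now give
$$\begin{aligned}
P_{R_x^\omega}[F\cup X_\omega]&\le8e^{-10}+8\gamma+2^r\big(P_S[F']+P_S[X_\omega]\big)\\
&\le0.0012+2^{-r}+3\delta^{1/4}.
\end{aligned}$$
By Lemma 4.4, $P_{R_x}[F]\le0.0024+o(1)$. This contradicts (8). ∎

**Proof of Theorem 4.1.** We may assume $E<\tau$, since otherwise $E\ge\Phi$. Put $c_0=\lceil\tau-E\rceil-1\ge0$, so that $\tau-E-1\le c_0<\tau-E$. Take $C_0=10^{10}$.

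Suppose $\ln h\ge C_0\ell$. Then $K\ge1$, $K=\Theta(\ln(2+\ln h/\ell))$ and $K\Delta=\Theta(\Phi)$. Also $\Delta\le\ell/(40\varepsilon)\le\tau/2$, so a guarded algorithm satisfies (B). If $2E+1\le K\Delta$, then $c_0+K\Delta\ge\tau+E$, and the algorithm contradicts Proposition 4.2. Hence $E>(K\Delta-1)/2=\Omega(\Phi)$ for every $\beta\le1/3$.

It remains to treat $\beta=0$ and $\ln h<C_0\ell$, where $\Phi=O(\ell/\varepsilon)$. This case is a standard application of group privacy. Let $n=\lceil2E\rceil+1$. A leaf with $c_0$ records is never Heavy, and the same leaf with $c_0+n$ records always is. By (2) and $\delta\le\varepsilon^2$,
$$1\le ne^{n\varepsilon}\delta\le e^{2n\varepsilon}\sqrt\delta.$$
So $n\ge\ell/(4\varepsilon)$, and $E=\Omega(\Phi)$. ∎

## Appendix B. Proofs for BacktrackCut

### B.1 Proofs of Algorithmic Properties

**Proof of Lemma 5.1.** We maintain that the Heavy set is ancestor-closed and the Light set is descendant-closed. Under this invariant, an unlabeled node has no Light ancestor and no Heavy descendant. The loop body never runs at a Light node. Hence neither marking routine overwrites a label, and both preserve the invariant. The last line of Settle preserves it because counts are monotone along paths.

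An answer $\mathsf B$ is possible only if $|c_v-\tau|<E_0$. Every other label comes from a comparison in Settle. In both cases, monotonicity gives the stated bounds on the counts.

For termination, use induction on the height of the subtree of $v$, so that each iteration ends almost surely. Each answer differs from $\mathsf L$ with probability at least $p_0/2$, and $s+m$ consecutive such answers end the call. So each call halts almost surely. The call at $v_0$ sees only $\mathsf H$, so it returns only after every node is labeled. ∎

**Proof of Lemma 5.2.**

*Step 1: The path.* Starting at $v_0$, move toward $z$ as long as the next node has count at least $\tau-E_0-1$. From then on, always move to a child of largest count. This defines $P$.

Suppose $v\in P$ has a child off $P$ with count greater than $\tau-E_0$. Then its child on $P$ has count at least $\tau-E_0-1$. Hence $c_v\ge2\tau-2E_0-1\ge\tau$, and $v$ is high.

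Call $P$ *open* until the first $\mathsf B$ answer or call to Settle at one of its nodes. While $P$ is open, its nodes receive labels only as ancestors of nodes off $P$ with count greater than $\tau-E_0$. So only high nodes of $P$ are labeled, and its leaf is unlabeled. This has two consequences:

- Every $\mathsf H$ answer at a low node of $P$ comes from Test and is a lie.
- A call on $P$ can return only with $j=s+1$. Such a call has one more $\mathsf L$ than $\mathsf H$, and its last answer is $\mathsf L$.

Here and below, $\mathsf H$ answers include those given without a test at Heavy nodes.

*Step 2: The stack is short.* Consider a moment when $P$ is open, $f<m$ lies have occurred on $P$, and a test on $P$ is about to start. Let $v_0,v_1,\dots,v_k$ be the high nodes with active calls, in order of depth. Let $s_i$ and $j_i$ be the starting and current values of $j$ in these calls. Consider the chain
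$$(v_0,s_0),(v_0,s_0-1),\dots,(v_0,j_0),\ (v_1,s_1),\dots,(v_k,j_k),$$
whose length is $J=\sum_i(s_i-j_i+1)$.

Let $n_v$ be the number of high nodes of $P$ strictly below $v$. Define
$$\phi(v,j)=\begin{cases}5\log_2\big(n_v+2^{j^+}\big)-j^+,&n_v\ge1,\\ 4j,&n_v=0.\end{cases}$$
The two formulas agree when $n_v=0$ and $j\ge0$. The chain has three kinds of transitions.

- **From $(v,j)$ to $(u,j^++1)$.** Here $n_u=n_v-2^{j^+}$, so $\phi$ falls by exactly $1$.
- **From $(v,j)$ to $(v,j-1)$ with $2^{j^+}>n_v$.** If $n_v=0$, then $\phi$ falls by $4$. Otherwise $j\ge1$ and $n_v+2^{j-1}\le\frac34(n_v+2^j)$. Then $\phi$ falls by at least $5\log_2(4/3)-1>1$.
- **From $(v,j)$ to $(v,j-1)$ with $2^{j^+}\le n_v$.** Here $\phi$ rises by at most $1$. The call at $v$ has completed an $\mathsf H$ iteration with value $j$. That iteration made a call at a high node of $P$, which ended with a lie. Distinct transitions give distinct calls, so there are at most $f$ transitions of this kind.

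The potential starts at most $5L$ and is never below $-4m$. Hence $J\le5L+4m+2f+1$.

*Step 3: Counting answers.* At the high nodes of $P$, the number of $\mathsf H$ answers exceeds the number of $\mathsf L$ answers by at most $J$. These $\mathsf L$ answers are lies, as are the $\mathsf H$ answers at low nodes. So $P$ has seen at most $J+f$ answers $\mathsf H$.

Each $\mathsf H$ starts at most one call on $P$. Each call has at most one more $\mathsf L$ than $\mathsf H$, and the initial call has no $\mathsf L$. The total number of answers so far is therefore at most
$$3(J+f)\le15L+21m<Q.$$

*Step 4: Closing the path.* An answer $\mathsf B$ on $P$ labels all of $P$, and labeled nodes are never queried.

Suppose instead that $P$ is closed by Settle$(v)$, after fewer than $m$ lies. The call at $v$ has seen at least $m$ answers $\mathsf H$, so $v$ is high. Thus Settle takes its second branch and labels all of $P$.

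If $v$ has a child $u$ on $P$, the iterations with $j=0,-1,\dots,-m+1$ made at least $m$ calls at $u$. Each ended with $\mathsf L$, so $u$ is low. Any comparison on $P$ with $\tau-E_0$ is therefore made at a count of at least $\tau$. Any comparison on $P$ with $\tau+E_0$ is made at a count below $\tau$. Since $E_0>1$, changing a count by one alters none of them. ∎

### B.2 Proof for Privacy and Utility

**Proof of Theorem 5.3.** The margins follow from Lemma 5.1. Every channel is constant on the counts up to $\tau-E_0\ge\tau/2$, so the algorithm is guarded.

For privacy, fix an ordered pair of neighbors $D,D'$ differing at leaf $z$, and take $P$ from Lemma 5.2. At a node off $P$, the two counts are either equal or both below $\tau-E_0$. So only queries on $P$ affect the likelihood ratio.

*Step 1: One test.* Let $\psi(t)=\max\{e^{-\lambda t},p_0\}$. Checking the three pieces of $g_0$ gives, away from the breakpoints,
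$$|g_0'|\le\lambda\psi,\qquad|g_0'|\le\mu g_0.$$
Also $\psi\le g+p_0$, and $\psi$ changes by a factor of at most $e^\lambda\le2$ over a unit interval.

Consider a test at count $c$ under $D$. Write $g$ and $\psi$ for their values at $|c-\tau|$, and $\tilde g$ for the value of $g$ under $D'$. Given that the answer is not $\mathsf B$, it is a lie with probability at most $\psi$. The test contributes to $\ln(P_D/P_{D'})$ as follows.

- Not returning $\mathsf B$ contributes $\tilde g-g\le2\lambda\psi$.
- A lie contributes at most a further $\lambda$, because $\ln\theta$ and $\ln(1-\theta)$ are $\lambda$-Lipschitz.
- A truthful answer contributes at most a further $2\lambda\psi$. This follows from $|(\ln\theta)'|\le\lambda(1-\theta)$ and $|(\ln(1-\theta))'|\le\lambda\theta$.
- An answer $\mathsf B$ with $g\ge\kappa$ contributes at most $3\mu$. Indeed, $g_0\le2g$, so $\tilde g\ge e^{-\mu}g_0-\kappa\ge(1-2\mu)g$. By concavity, $1-e^{-\tilde g}\ge(1-2\mu)(1-e^{-g})$, and $-\ln(1-2\mu)\le3\mu$.

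*Step 2: The good event.* Run the algorithm on $D$. Among the first $k$ tests on $P$, let $X_k$ be the number of lies plus the sum of $g$ over the tests that did not return $\mathsf B$. We have
$$e^{-g}\,e^{g/3}\big(1+(e^{1/3}-1)\psi\big)\le\exp\big(-\tfrac23g+0.4(g+p_0)\big)\le e^{0.4p_0}.$$
Hence
$$\exp(X_k/3-0.4p_0k)\cdot\mathbf 1\{\text{no }\mathsf B\text{ among these tests}\}$$
is a nonnegative supermartingale, which we freeze once the tests on $P$ end. No test on $P$ follows a $\mathsf B$ on $P$. By Ville's maximal inequality [15],
$$\Pr[X_k\ge m\text{ for some }k\le Q]\le e^{0.4p_0Q-m/3}=e^{-m/5}\le\delta/2.$$
The probability that one of the first $Q$ tests on $P$ returns $\mathsf B$ with $g<\kappa$ is at most $Q\kappa\le e^{-m}\le\delta/2$.

*Step 3: The total loss.* Suppose neither event occurs. By Lemma 5.2, there are at most $Q$ tests on $P$, and the noiseless comparisons contribute nothing. At most one of these tests returns $\mathsf B$. Summing the bounds of Step 1,
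$$\ln\frac{P_D(\pi)}{P_{D'}(\pi)}\le4\lambda(m+p_0Q)+3\mu=\tfrac{16}3\mu+3\mu\le\varepsilon.$$
This holds with $P_D$-probability at least $1-\delta$. Therefore $P_D[F]\le e^\varepsilon P_{D'}[F]+\delta$ for every transcript event $F$. ∎
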